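# Suboptimality of the NPMLE of a Joint Distribution Function Based on Multivariate Current Status Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonparametric maximum likelihood estimator (NPMLE) for current status data on $d$ lifetimes is studied when the censoring times have a bounded density and the lifetime distribution is unrestricted. Up to logarithmic factors, its worst-case $L_2$ error is shown to be $n^{-d/(4d-2)}$ if $d\ge3$ and each lifetime has its own censoring time, and $n^{-1/4}$ if some censoring time is shared. Another estimator attains $n^{-1/3}$ up to logarithms, so maximum likelihood loses a power of $n$. If a censoring time is shared or $d$ is a multiple of four, the lower bound holds for one fixed distribution under uniform censoring. For every $d\ge3$, with separate uniform censoring times, we also construct a fixed absolutely continuous distribution at which the plug-in estimator of a generic smooth linear functional is not $\sqrt n$-consistent.

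**Keywords and Phrases:** Convergence Rate, Current Status, Lower Bound, Multivariate Lifetime Data, Nonparametric Maximum Likelihood Estimation, Smooth Functional.

**AMS Classification:** 62G20; 62N01; 62H12.

## 1 Introduction

For univariate current status data, the NPMLE converges in $L_2$ at rate $n^{-1/3}$ whatever the lifetime distribution is (van de Geer, 1993). Deng (2009) considered $d$ lifetimes divided into groups, with one censoring time for each group. Under upper and lower bounds on the lifetime density he obtained Hellinger rates that deteriorate with $d$, and deduced the same rates in $L_2$. With separate censoring times his exponent is $(d+1)/(4d+2)$. He asked what happens without the density conditions, and whether smooth functionals of the NPMLE are asymptotically normal.

Later work points to the cube-root rate. Gao and Wellner (2013) proved it, up to logarithms, for separate censoring times and densities bounded above and below on a whole cube. Kim, Kur and Guntuboyina (2024) proved an analogue for scale mixtures of uniform densities, again under lower-bound conditions. In the corresponding regression problem on a lattice, least squares needs no such condition (Fang, Guntuboyina and Sen, 2021). With competing risks, the joint NPMLE and the naive estimator both converge at rate $n^{-1/3}$ (Groeneboom, Maathuis and Wellner, 2008). Alternatives to the bivariate NPMLE were studied by Jewell, van der Laan and Lei (2005) and Groeneboom (2013). One might thus expect small cell probabilities to affect the Hellinger distance only, and not the estimation of the distribution function itself.

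We show that this expectation is wrong, and find the exact worst-case $L_2$ exponent for every censoring pattern. The NPMLE gains likelihood by giving rare observations their own atoms. In our examples it cannot do so without distorting quantities that are easy to estimate.

Birgé and Massart (1993) found suboptimal minimum contrast estimators in classes with a divergent entropy integral, whereas distribution functions form a Donsker class. Closer in spirit is the inconsistency of the NPMLE with continuous marks (Maathuis and Wellner, 2008), but in our model no coordinate is observed exactly.

Section 2 fixes the notation. Section 3 gives two properties of the NPMLE, and Section 4 states the lower bounds. Section 5 lists what is left open. All proofs are in the Appendix.

## 2 Notation and Assumptions

Let $X=(X_1,\dots,X_d)$ have distribution $F$. We use the same letter for a distribution function and its measure. The coordinates are divided into $p$ groups of sizes $d_1,\dots,d_p$, and $\alpha=\max_r d_r$. For $c\in\mathbb R^p$, let $\tilde c\in\mathbb R^d$ repeat $c_r$ exactly $d_r$ times. The vector $C$ of censoring times has distribution $G$. We observe $n$ independent copies $Z_i=(C_i,\Lambda_i)$ of $Z=(C,\Lambda)$, where the $s$th coordinate of $\Lambda$ is $I\{X_s<\tilde C_s\}$. The only standing assumption is:

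**(B)** $C$ is independent of $X$, takes values in $[0,1]^p$, and has a density bounded by a fixed constant.

Deng's requirements that lifetimes be nonnegative and censoring times stay away from zero are met by translating our examples.

For an outcome $z=(c,\lambda)$, the *cell* $A(z)$ is the set of $x\in\mathbb R^d$ compatible with $z$. It is a product of half-lines. Put $A_i=A(Z_i)$. The density of $Z$ with respect to $\mu=G\times$ counting measure is $\phi_F(z)=F(A(z))$. We use the distances
$$h^2(\phi,\phi')=\tfrac12\int(\sqrt\phi-\sqrt{\phi'})^2d\mu,\qquad \|F'-F\|^2=\int\{F'(\tilde c)-F(\tilde c)\}^2dG(c).$$
The second is the loss in Deng's Theorem 4.3. It involves only identifiable quantities and satisfies
$$\|F'-F\|^2\le 8h^2(\phi_{F'},\phi_F).\tag{2.1}$$

Unless they are called fixed, $F$ and $G$ may depend on $n$. We write $a\lesssim b$ for an inequality up to a constant factor, and $a\asymp b$ if it holds both ways. We write $a\preceq b$ if $a\lesssim b(\log n)^t$ for some constant $t$. Inequalities between vectors are coordinatewise, $e_r$ is the $r$th unit vector, $\langle x\rangle$ is the unit mass at $x$, and $U_B$ is the uniform distribution on $B$.

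## 3 NPMLE of $F$

An NPMLE $\hat F_n$ is any probability measure on $\mathbb R^d$ maximizing $\prod_iF'(A_i)$ over $F'$. It need not be unique. A statement holds *with high probability* (w.h.p.) if, on events of probability tending to one, it holds for all maximizers. Write
$$\hat\phi=\phi_{\hat F_n},\qquad \Gamma_n=\sum_{i=1}^n\log\frac{\hat\phi}{\phi_F}(Z_i)\ge0 .$$
Differentiating the log likelihood along a segment gives the usual optimality condition (Groeneboom and Wellner, 1992):
$$\sum_{i=1}^n\frac{F'(A_i)}{\hat F_n(A_i)}\le n\qquad\text{for every distribution }F'.\tag{3.1}$$

Our lower bounds need the following auxiliary upper bounds.

**Proposition 3.1.** *Under (B), the following hold w.h.p.*

*(i) $\Gamma_n+nh^2(\hat\phi,\phi_F)\lesssim\sqrt n(\log n)^{p-1}$.*

*(ii) If $\alpha=1$ and $d\ge2$, then $\Gamma_n+nh^2(\hat\phi,\phi_F)\preceq n^{(d-1)/(2d-1)}$.*

*(iii) Suppose that $\phi_F\ge1/n$ on a set $\mathcal R^+$ with $m^+=nP(Z\in\mathcal R^+)\ge n^{0.35}$ and $m^+\log n=o(n)$. Suppose that almost everywhere else $\phi_F$ is zero or exceeds a fixed positive constant. Then $\Gamma_n+n\int_{\mathcal R^+}\hat\phi\,d\mu\lesssim m^+\log n$.*

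Now let $\mathcal R$ be a set of outcomes, to be called *rare*, with $P(Z\in\mathcal R)\le1/2$ and $m=nP(Z\in\mathcal R)\to\infty$. Put $I=\{i:Z_i\in\mathcal R\}$. Let $w>0$. To each $z\in\mathcal R$ attach, measurably, a finite signed measure $\sigma_z$ of total mass zero such that
$$\sigma_z(A(z))\ge w,\qquad\sigma_z(A(z'))\ge0\qquad(z,z'\in\mathcal R).\tag{3.2}$$
Define $\sigma=\sum_{i\in I}\sigma_{Z_i}$, $s(z)=\sigma(A(z))$ and, with $0/0=0$,
$$D=\int_{\mathcal R}s\,d\mu+\int_{\mathcal R^c}\min\{|s|,s^2/\phi_F\}\,d\mu .$$
Thus $\sigma$ moves mass into the observed rare cells, and $nD$ is the price paid by the other observations. If this price is low, the NPMLE must also put much mass in these cells.

**Proposition 3.2.** *Let $\tilde F$ be a distribution with $\phi_{\tilde F}=\phi_F$, and let $N\to\infty$. Suppose that w.h.p. $\sigma\ge-\tilde F/2$ and $\Gamma_n+nD\le N$. Then w.h.p.*
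$$\sum_{i\in I'}\hat F_n(A_i)\ge\frac{w|I'|^2}{5N}\qquad\text{for all }I'\subset I.$$

## 4 Lower Bounds for NPMLE

We begin with separate, independent and uniform censoring times. Let $\mathcal K$ be the Fréchet space of $C^\infty$ functions on $\mathbb R^d$ supported in $[0,1]^d$, and let $\partial=\partial_1\cdots\partial_d$. For $\kappa\in\mathcal K$, Fubini's theorem gives
$$\int\kappa\,dF=(-1)^d\int\partial\kappa(c)F(c)\,dc.\tag{4.1}$$
Hence the sample mean of $(-1)^d\partial\kappa(C)I\{\Lambda=\mathbf 1\}$ estimates $\int\kappa\,dF$ at rate $n^{-1/2}$, for every $F$. The NPMLE does not.

**Theorem 4.1.** *Let $\alpha=1$, $d\ge3$, and let $G$ be uniform on $[0,1]^d$. Put*
$$\beta^*=\frac{2\lceil d/4\rceil}{2d-1}<\frac12 .$$
*There is a fixed absolutely continuous $F$ on $[0,1]^d$ with the following properties.*

*(a) W.h.p. $\|\hat F_n-F\|\succeq n^{-\beta^*}$.*

*(b) Given any measurable choice of $\hat F_n$, for all $\kappa$ outside a meagre subset of $\mathcal K$ there is no $t>\beta^*$ for which $\int\kappa\,d(\hat F_n-F)=O_p(n^{-t})$.*

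For $d=4$ the exponent is $2/7$, so even a smooth functional can fail to attain the cube-root rate.

When a censoring time is shared, the loss appears already in the univariate margin $\hat F_{n1}$, and for a bounded density.

**Theorem 4.2.** *Suppose that $X_1$ and $X_2$ share a censoring time and $G$ is uniform on $[0,1]^p$. Let $\mathcal E_n$ be the smaller of $\|\hat F_n-F\|$ and $\|\hat F_{n1}-F_1\|_{L_2[0,1]}$.*

*(a) There is a fixed bounded set of positive volume such that, if $F$ is uniform on it, then w.h.p. $\mathcal E_n\gtrsim n^{-1/4}(\log n)^{-6}$.*

*(b) There are distributions $F$, depending on $n$ and absolutely continuous, for which w.h.p. $\mathcal E_n\gtrsim n^{-1/4}$. If $d=2$, their marginal densities can be kept between two fixed positive constants on $[0,1]$.*

Our last theorem gives the exact exponent.

**Theorem 4.3.** *Suppose that $\alpha\ge2$ or $d\ge3$, and put*
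$$\beta=\begin{cases}1/4&\text{if }\alpha\ge2,\\ d/(4d-2)&\text{if }\alpha=1.\end{cases}$$

*(a) For all sequences $F,G$ satisfying (B), w.h.p. $\|\hat F_n-F\|\preceq n^{-\beta}$.*

*(b) There are sequences $F,G$, with $F$ absolutely continuous and the density of $G$ at most $2$, for which w.h.p. $\|\hat F_n-F\|\succeq n^{-\beta}$.*

*(c) There is a randomized estimator $\check F_n$ such that w.h.p. $\|\check F_n-F\|\preceq n^{-1/3}$, for all sequences satisfying (B).*

**Remarks**

(i) The cases omitted from Theorem 4.3 are $p=d\le2$. There the cube-root upper bound holds, by van de Geer (1993) and Proposition 3.1(ii). These are therefore the only patterns in which the NPMLE always attains that rate up to logarithms.

(ii) Let $\alpha=1$ and $d\ge3$. In a bound valid uniformly over all lifetime distributions, Deng's exponent can be raised by $1/(8d^2-2)$ and by no more. The dependence on dimension in his result is thus a real property of the estimator.

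(iii) In Theorem 4.2(a), the univariate NPMLE that ignores all lifetimes but the first estimates $F_1$ at rate $n^{-1/3}$. Using the other lifetimes costs a power of $n$.

(iv) Deng's condition (S2) bounds the density away from zero and infinity on its support, and the distribution in Theorem 4.2(a) satisfies it literally. For $d=\alpha=2$ his exponent is $9/34>1/4$. So (S2) has to be understood as a bound on the whole cube, which is how his proof uses it. Theorem 4.2(b) shows that bounds on the marginal densities cannot replace it in a result that is uniform over copulas.

## 5 Concluding Remarks

The passage from Hellinger distance to $L_2$ distance in (2.1) looks wasteful when some cells have small probability. Our examples show that for the NPMLE it loses no power of $n$ in the worst case. None of them has a lifetime density bounded above and below on a whole cube, so they do not exclude asymptotic normality under that condition.

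We have not optimized the logarithms, although for $p=1$ Proposition 3.1(i) and Theorem 4.2(b) match up to constants. When $\alpha=1$ and $4\nmid d$, the extremal $G$ in Theorem 4.3 depends on $n$ and vanishes on part of the cube. We do not determine the exact exponent for uniform $G$ in those dimensions. Nor do we decide whether smooth functionals can fail to be $\sqrt n$-consistent when $p=d=2$.

## A Appendix

We use two published results.

*Bracketing entropy.* Let $\mathcal S_p$ consist of the functions $c\mapsto\nu([c,\mathbf 1])$ on $[0,1]^p$, where $\nu$ is a subprobability measure. For $q=1,2$ and $0<\epsilon\le1$,
$$\log N_{[\,]}(\epsilon,\mathcal S_p,L_q)\lesssim\epsilon^{-1}\{\log(e/\epsilon)\}^{2(p-1)}.\tag{A.1}$$
This is Theorem 1.1 of Gao (2013), in the form given by Kim, Kur and Guntuboyina (2024, Theorem 3.4). For $p=1$ see van der Vaart and Wellner (1996, Theorem 2.7.5).

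By inclusion–exclusion, each $\phi_F(\cdot,\lambda)$ is a signed sum of at most $2^d$ members of $\mathcal S_p$. So (A.1) also holds for the model $\mathcal P=\{\phi_F\}$ in $L_q(\mu)$. Finitely many brackets that cover a class also cover its pointwise limits, so it does not matter which faces of an orthant are included.

*Likelihood ratios.* Let $H$ be the bracketing entropy of a class of densities, where $[l,v]$ has *Hellinger size* $\|\sqrt v-\sqrt l\|_2$. Let $\phi_0$ be the true density and $\ell_n(\phi)=\sum_i\log(\phi/\phi_0)(Z_i)$. Theorem 1 of Wong and Shen (1995) gives universal constants $a_1,\dots,a_4>0$ such that, if
$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H^{1/2}(t/a_3)\,dt\le a_4\sqrt n\,\epsilon^2,\tag{A.2}$$
then, outside an event of probability $4e^{-a_2n\epsilon^2}$,
$$\ell_n(\phi)<-a_1n\epsilon^2\quad\text{whenever }\|\sqrt\phi-\sqrt{\phi_0}\|_2\ge\epsilon.\tag{A.3}$$
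Apply this also to the densities $(1-\epsilon^2)\phi$, completed by mass $\epsilon^2$ at a new outcome. All of these are at distance at least $\epsilon$ from $\phi_0$. For $\epsilon^2\le1/2$ we get, with the same probability,
$$\sup_\phi\ell_n(\phi)\le2n\epsilon^2.\tag{A.4}$$

The next lemma uses adaptive subdivision, as in Birman and Solomjak (1967), and counting along diagonals, as in Gao and Wellner (2007).

**Lemma A.1.** *For $d\ge2$, the Hellinger bracketing entropy of $\mathcal S_d$ is at most a constant times $\epsilon^{-2(d-1)/d}$ times a power of $\log(e/\epsilon)$.*

*Proof.* We may assume that $\mathcal S_{d-1}$ satisfies the asserted bound. For $d\ge3$ this follows by induction, and for $d=2$ from (A.1) applied to square roots. By taking limits, it suffices to treat $f(c)=\nu([c,\mathbf 1])$ with $\nu$ on $[0,1)^d$. Put $\gamma=(d-1)/(2d-1)$.

For a half-open dyadic cube $Q$, let $E_Q=\nu(Q)|Q|$. Call $Q$ *exposed* if $\nu(Q)$ exceeds the value of $f$ at its upper corner. The cubes of side $2^{-j}$ form at most $d2^{j(d-1)}$ chains in the direction $\mathbf 1$. Going down a chain, the accumulated mass at least doubles at each exposed cube. Hence the sum of $\nu(Q)^\gamma$ over its exposed cubes is at most a constant times the $\gamma$th power of its total mass. Hölder's inequality gives
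$$\sum_{Q\text{ exposed, side }2^{-j}}E_Q^\gamma\lesssim2^{j(d-1)(1-\gamma)-jd\gamma}=1.$$

Fix $\tau<1/2$ and put $L=\log(1/\tau)$. Starting from $[0,1)^d$, split a cube into its $2^d$ children whenever it is exposed and $E_Q>\tau$. Mark each cube of the resulting tree with the least $\bar E_Q\in\{\tau,2\tau,4\tau,\dots\}$ such that $\bar E_Q\ge E_Q$. The depth is $O(L)$, so
$$\sum_Q\bar E_Q^\gamma\lesssim L.\tag{A.5}$$
Thus the tree has $O(L\tau^{-\gamma})$ cubes, and there are $\exp\{O(L^2\tau^{-\gamma})\}$ marked trees. Fix one, and put $\epsilon_Q^2=(\tau/\bar E_Q)^{1-\gamma}$.

The function $f$ is the sum of the pieces $I_{Q'}(c)\,\nu(Q''\cap[c,\mathbf 1])$, where either $Q',Q''$ are distinct children of a split cube $Q$, or $Q'=Q''=Q$ is a leaf. There are three kinds of piece.

1. A piece coming from distinct children is zero or, on $Q'$, does not depend on one coordinate. It is then $\bar E_Q/|Q|$ times a rescaled member of $\mathcal S_{d-1}$. Rescaled Hellinger $\epsilon_Q$-brackets have squared size at most $\bar E_Q\epsilon_Q^2$.
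2. For a leaf with $E_Q\le\tau$, the bracket $[0,\tau I_Q/|Q|]$ has squared size $\tau=\bar E_Q\epsilon_Q^2$.
3. Any other leaf is not exposed, so $f\ge\bar E_Q/(2|Q|)$ on it. Rescaled nonnegative $L_2$ brackets $[l,v]$ of size $\epsilon_Q$ from (A.1) satisfy $\int_Q(v-l)^2/f\le2\bar E_Q\epsilon_Q^2$.

Add these brackets. Squared Hellinger sizes are subadditive. For the third kind, whose supports are disjoint, use
$$\sqrt{v'+v}-\sqrt{l'+l}\le\sqrt{v'}-\sqrt{l'}+(v-l)/\sqrt f,$$
where $[l',v']$ is the sum of the other brackets. By (A.5), the total squared size is $O(L\tau^{1-\gamma})$.

Up to a power of $L$, the logarithm of the number of choices for a piece is at most $\epsilon_Q^{-2(d-1)/d}=(\bar E_Q/\tau)^\gamma$. These numbers sum to $O(L\tau^{-\gamma})$. Since $\gamma/(1-\gamma)=(d-1)/d$, the lemma follows. ∎

### The proof of Proposition 3.1

(i) Take $\epsilon=n^{-1/2}(\log n)^{p-1}$. By (A.1), $\mathcal P$ is covered by $e^{O(n\epsilon)}$ brackets of $L_1$ size $\epsilon$. Their upper ends $v$ satisfy $\int\sqrt{v\phi_F}\,d\mu\le1+\epsilon/2-h^2(v,\phi_F)$. Therefore
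$$E\sum_v e^{nh^2(v,\phi_F)}\prod_i\sqrt{(v/\phi_F)(Z_i)}\le e^{O(n\epsilon)}.$$
Apply Markov's inequality and select the bracket containing $\hat\phi$, for which $h^2(v,\hat\phi)\le\epsilon$.

(ii) When $\alpha=1$, each $\phi_F(\cdot,\lambda)$ is, after reflections, a pointwise limit of members of $\mathcal S_d$. By Lemma A.1, (A.2) holds for some $\epsilon\preceq n^{-d/(4d-2)}$. Use (A.3) and (A.4).

(iii) Let $B=\{\phi_F>0\}\setminus\mathcal R^+$. To $\phi\in\mathcal P$ associate the density $\bar\phi=(\phi_F+\phi I_B)/2$, completed by mass $\frac12\int_{B^c}\phi\,d\mu$ at a new outcome. Since $\phi_F$ is bounded below on $B$, these densities satisfy (A.1) for Hellinger size. So (A.2) holds with $n\epsilon^2=am^+\log n$, for any fixed $a>0$ and large $n$.

W.h.p. at most $2m^+$ observations fall in $\mathcal R^+$. Concavity of the logarithm then gives, for $\phi=\hat\phi$,
$$\ell_n(\bar\phi)\ge\Gamma_n/2-2m^+\log(2\sqrt n).$$
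Now (A.4) bounds $\Gamma_n$. For large $a$, (A.3) shows that the mass at the new outcome is less than $\epsilon^2$. ∎

### The proof of Proposition 3.2

Work on the event $\sigma\ge-\tilde F/2$, which is determined by the rare observations. Put $\psi_i=\phi_F(Z_i)$ for $i\in I$, and $\psi_i=(\phi_F+s)(Z_i)$ otherwise. By (3.1) with $F'=\tilde F+\sigma$, and by (3.2),
$$w\sum_{i\in I}\frac1{\hat\phi(Z_i)}\le\sum_{i=1}^n\Big\{1-\frac{\psi_i}{\hat\phi(Z_i)}\Big\}\le\sum_{i=1}^n\log\frac{\hat\phi(Z_i)}{\psi_i}=\Gamma_n+Y,$$
where $Y=\sum_{i\notin I}\log\{\phi_F/(\phi_F+s)\}(Z_i)$. We have $\int s\,d\mu=0$ and $\phi_F+s\ge\max\{|s|,\phi_F/2\}$. Hence
$$\int_{\mathcal R^c}\frac{\phi_F^2}{\phi_F+s}\,d\mu=\int_{\mathcal R^c}\Big(\phi_F-s+\frac{s^2}{\phi_F+s}\Big)d\mu\le P(Z\notin\mathcal R)+2D.$$
Given $I$ and the rare observations, the others are independent with the law of $Z$ conditioned on $\mathcal R^c$. The conditional mean of $e^Y$ is thus at most $e^{4nD}$, and w.h.p. $Y\le4nD+N$. It follows that $w\sum_{i\in I}1/\hat\phi(Z_i)\le5N$. The Cauchy–Schwarz inequality finishes the proof. ∎

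Since $s(z)$ is a sum of independent terms, we shall be able to estimate $D$ from
$$Es(z)^2\le\{Es(z)\}^2+mE\{\sigma_Z(A(z))^2\mid Z\in\mathcal R\}.\tag{A.6}$$

For separate censoring times, the rare cells will be upper orthants whose corners lie near a level set of
$$u(x)=x_1+\dots+x_d .$$
Such antichains are familiar from lower bounds in isotonic regression (Han et al., 2019). Write $\hat S(c)=\hat F_n([c,\infty))$. The next lemma locates the mass that Proposition 3.2 provides.

**Lemma A.2.** *Let $A_i=[C_i,\infty)$ for $i\in I$, and suppose that no cube of side $2R$ contains more than $M$ of these $C_i$. Let $\mathcal L$ be a set such that*
$$G\{c\in\mathcal L:\ c\le C_i+Re_r,\ |c-C_i|_\infty\le R\}\ge v\qquad(i\in I,\ r\le d).$$
*Then, with $\mathcal U=\bigcup_{i\in I}(C_i+[0,R)^d)$,*
$$\sum_{i\in I}\hat F_n(A_i)\le M\hat F_n(\mathcal U)+\frac{dM}{v}\int_{\mathcal L}\hat S\,dG.$$

*Proof.* The cell $A_i$ is covered by $C_i+[0,R)^d$ and the $d$ orthants $[C_i+Re_r,\infty)$. By monotonicity, $\hat S(C_i+Re_r)$ is at most the $G$-average of $\hat S$ over the displayed set. For each $r$ these sets overlap at most $M$ times, and so do the cubes. ∎

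### The proof of Theorem 4.1

Put $k=\lceil d/4\rceil$, so that $4k\ge d$ and $2k\le d-1$. The construction uses the classical duality between matching moments and integrating a squared polynomial.

*Step 1: the distribution.* Choose cubes in $(0,1)^d$, called blocks, with the $j$th of side $\asymp j^{-2}$. Place them so that no point of one block is below a point of another. For example, let their first coordinates increase and their second coordinates decrease with $j$.

Identify block $j$ with $[-3,3]^d$ by a homothety. In these coordinates let $Q=[-1,1]^d$, and describe a point by $(x',u)$, where $x'=(x_1,\dots,x_{d-1})$. With a constant $a\ge1$ to be chosen, put
$$\eta=2^{-j},\qquad K=j^a,\qquad\delta=K^{1-2d}\eta^{d-1}.$$
For $0\le l\le2k$ let $\theta_l$ be uniform on $(1-l)\eta+[-\eta^d,0]$. Let $\nu_j$ be the sum of:

- the measures $dx'\,\theta_l(du)$ restricted to $Q$, for odd $l$;
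- Lebesgue measure on the corner cubes $\prod_r\pm[2,3]$ other than $[2,3]^d$;
- $\delta$ times Lebesgue measure on $[2,3]^d$.

Let $F$ be proportional to $\sum_jj^{-2}\nu_j$. Given $n$, we work in a block with $n\eta^{2d-1}\asymp1$, so that $j\asymp\log n$. Until $a$ is chosen, the powers of $\log n$ hidden in $\preceq$ do not depend on $a$.

*Step 2: the perturbation.* Let $B=[-1/(4d),1/(4d)]^{d-1}$ and
$$\mathcal R=\{(c,\mathbf 0):c'\in B,\ \eta/4\le u(c)\le\eta/2\}.$$
For $c\in Q$ with $u(c)>0$, the orthant $[c,\infty)$ receives mass only from $[2,3]^d$. Hence $C'$ is uniform on $B$ given $Z\in\mathcal R$, and $m\asymp j^{-2-2d}K^{1-2d}\eta^{1-d}$.

Divide $B$ into equal cubes of side $\rho\asymp K\eta$, and let $B(c)$ be the one containing $c'$. With $w=\rho^{d-1}/j^4$, define in the coordinates $(x',u)$
$$\sigma_{(c,\mathbf 0)}=w\Big\{\langle c'\rangle\otimes\theta_0+\sum_{l=1}^{2k}(-1)^l\binom{2k}{l}U_{B(c)}\otimes\theta_l\Big\}.$$
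This has total mass zero. Only its first term charges $\{u>0\}$, so (3.2) holds.

Each small cube expects $O(K^{-d})$ rare observations, so w.h.p. none receives more than $j$. The negative part of $\sigma$ then has density $O(j^{-3})$ with respect to the measures $dx'\,\theta_l(du)$ with odd $l$. Thus $\sigma\ge-F/2$. We also record that
$$mw\lesssim1,\qquad mw^2\rho\le mw\rho^d\lesssim\eta^d.\tag{A.7}$$

*Step 3: the bound $ED\preceq\eta^d$.* Fix $z=(c,\lambda)$, and let $\psi(t)$ be the mass of $A(z)$ under $U_B\otimes\langle t\rangle$. Up to a constant, $\psi$ is the convolution of the indicator of a half-line with $d-1$ indicators of bounded intervals. Its weak derivatives of orders up to $d-1$ are therefore uniformly bounded. Since $Es(z)$ is $mw$ times an average of $2k$th differences of $\psi$ with step $\eta$,
$$|Es(z)|\lesssim\eta^{2k}\mathop{\rm ess\,sup}_{|t|\le2k\eta}|\psi^{(2k)}(t)|\lesssim\eta^{2k}.\tag{A.8}$$

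We need only consider cells that meet $Q_0=\{x'\in B,\ |u|\le2k\eta\}\subset[-1/2,1/2]^d$. If $\lambda\ne\mathbf 0$, such a cell contains a corner cube other than $[2,3]^d$, so $\phi_F(z)\succeq1$.

If $\lambda=\mathbf 0$, then $c\le x$ for some $x\in Q_0$. Put $v=-u(c)\ge-2k\eta$. For $\rho\le v\le1/4$, the simplex $\{y\ge c,\ u(y)\le0\}$ lies in $Q$, and the layer $l=1$ gives $\phi_F(z)\succeq v^{d-1}$. For $v\ge1/4$, moving $c$ towards $x$ shows that $\phi_F(z)\succeq1$. This leaves three ranges.

*First range: $\lambda\ne\mathbf 0$ or $v\ge1/4$.* Each $\sigma_Z$ has total mass zero, total variation $O(w)$ and support of diameter $O(\rho)$. It thus vanishes on $A(z)$ except for a set of $z$ of $\mu$-measure $O(\rho)$. By (A.6)–(A.8), the contribution to $ED$ is $\preceq\eta^{4k}+mw^2\rho\lesssim\eta^d$.

*Second range: $\lambda=\mathbf 0$ and $v\le\rho$.* This range contains $\mathcal R$ and has measure $O(\rho)$. The orthant meets each layer in a set of $(d-1)$-dimensional volume $O(\rho^{d-1})$, so $E|s(z)|\lesssim mw\rho^{d-1}$. The contribution is $O(\eta^d)$.

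*Third range: $\lambda=\mathbf 0$ and $\rho<v<1/4$.* Here $\psi$ vanishes to the left of $-v$, so (A.8) improves to $|Es(z)|\lesssim\eta^{2k}v^{d-1-2k}$. Moreover, $\sigma_Z(A(z))=0$ unless $C'$ is within $O(\rho)$ of the boundary of the simplex $\{y':y\ge c,\ u(y)=0\}$. This has conditional probability $O(\rho v^{d-2})$. Hence
$$Es(z)^2/\phi_F(z)\preceq\eta^{4k}v^{d-1-4k}+\eta^d/v\le2\eta^d/v .$$
Integration over $v$ costs one logarithm.

*Step 4: the location of the mass.* By Step 3, Markov's inequality and Proposition 3.1(ii), Proposition 3.2 applies with some $N\preceq\eta^{1-d}$. W.h.p.,
$$\sum_{i\in I}\hat F_n(A_i)\succeq wm^2\eta^{d-1}\succeq mK^{-d}\eta^{d-1}.\tag{A.9}$$

Use Lemma A.2 with $R=K^{d+1}\eta$ and $\mathcal L=\{c\in Q:0<u(c)\le2R\}$. The cubes $C_i+Re_r-[0,R/d]^d$ show that the measure $v$ in the lemma can be taken $\succeq R^d$. As $mR^{d-1}\succeq1$, binomial tail bounds give $M\preceq mR^{d-1}$ w.h.p. Also
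$$\int_{\mathcal L}\hat S\,dG\le2\int_{\mathcal L}\phi_F(c,\mathbf 0)\,dG+4h^2(\hat\phi,\phi_F)\preceq\delta R+\eta^d.$$
The last term in Lemma A.2 is therefore
$$\preceq m(\delta+\eta^d/R)\lesssim mK^{-d-1}\eta^{d-1}.$$
This has one more factor $K^{-1}$ than (A.9). Fix $a$ so large that it is at most half the lower bound in (A.9). Then w.h.p. $\hat F_n(\mathcal U)\succeq1$, where $\mathcal U\subset Q\cap\{u\ge\eta/4\}$.

*Step 5: conclusion.* Fix a smooth $\chi\ge0$ that equals one on $Q$ and is supported in $(-2,2)^d$. Put
$$\kappa_n=\chi\prod_{i=0}^{k-1}(u+2i\eta)^2 .$$
This function is nonnegative, at least $(\eta/4)^{2k}$ on $\mathcal U$, and $O(\eta^{2d})$ on the support of $F$. Hence w.h.p.
$$T_n(\kappa_n):=\int\kappa_n\,d(\hat F_n-F)\succeq\eta^{2k}\asymp n^{-\beta^*}.$$
In the original coordinates, each fixed derivative of $\kappa_n$ is uniformly $\preceq1$. Part (a) follows from (4.1) and the Cauchy–Schwarz inequality.

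For (b), fix $t>\beta^*$. The maps $n^tT_n$ are continuous and linear from $\mathcal K$ to the space of random variables with convergence in probability. They are not equicontinuous, because $n^{(\beta^*-t)/2}\kappa_n\to0$ in $\mathcal K$ while its image tends to infinity in probability. The Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.5) says that a family of continuous linear maps is equicontinuous if its orbits are bounded on a nonmeagre set. So $\{\kappa:n^tT_n(\kappa)=O_p(1)\}$ is meagre. Take the union over rational $t>\beta^*$. ∎

### The proof of Theorem 4.2

Let $X_3,\dots,X_d$ be uniform on $[-1,0]$, independently of each other and of $(X_1,X_2)$. Their indicators always equal one. Hence the $(1,2)$-margin of any NPMLE is an NPMLE for the bivariate data. Until the last paragraph we can take $d=2$ and $p=1$. We call $\lambda\in\{00,01,10,11\}$ the type of an outcome.

*Step 1: the distribution.* A *comb* is an interval $T\subset[1/4,3/4]$ of length $V$, divided into periods of length $5\ell$. The middle fifth $J$ of a period is a *tooth*. Let $W$ be the union of the first and last fifths of the periods.

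Given disjoint combs, start from the triangle $\{0\le x_2\le x_1\le1\}$. Delete the points with $x_1\in T\setminus W$ for some comb, and add the square $J\times J$ for each tooth. The resulting set $\Omega$ has area between $1/4$ and $1/2$. Put
$$F=(1-\theta)U_\Omega+\theta F^*,\qquad0\le\theta\le1/2 .$$
Here $F^*$ is the law of $(\xi,\ \xi-\xi'\xi(1-\xi)/2)$ for independent uniform $\xi,\xi'$ on $[0,1]$. It lives on the triangle, and its marginal densities lie in $[2/3,2]$.

Let $\varepsilon\le1$ be a small constant.

- For (a), take $\theta=0$ and combs with $\ell_j=2^{-j}$ and $V_j\asymp j^{-2}$, $j\ge j_0$, each to the left of the preceding one. Given $n$, select the first with $\ell_j^2\le\varepsilon V_jn^{-1/2}$. Then $V\asymp(\log n)^{-2}$.
- For (b), take the single comb $T=[1/4,3/4]$ with $\ell^2\asymp\varepsilon n^{-1/2}$.

In both cases $q:=n\ell^2\asymp\varepsilon V\sqrt n$. Until $\varepsilon$ is fixed, constants do not depend on $\varepsilon$ or $\theta$.

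On a tooth $[t,t+\ell]$ we have $\phi_F(c,10)=f\,(c-t)(t+\ell-c)$, where $f=(1-\theta)/|\Omega|\in[1,4]$. Off the teeth $\phi_F(c,10)=0$. On $T$, types $00$ and $11$ each have probability at least $1/32$. Let $\mathcal R=T\times\{10\}$ and $b=\sup T$. W.h.p. the following hold.

1. Each period of $T$ contains at most $n\ell^3$ rare observations.
2. There are $O(qV)$ observations of type $10$ with $C_i\le b$.
3. Every interval $H\subset T$ contains at least $n|H|/64-O(\log^2n)$ observations of type $00$.
4. There is $I'\subset I$ with $|I'|\gtrsim qV$ whose censoring times are at least $1/q$ apart.

The first three follow from Chernoff bounds, using for the third a partition of $T$ into intervals of length $\asymp(\log^2n)/n$. For the fourth, choose $\asymp qV$ intervals of length $1/q$, separated by $1/q$, in the middle halves of the teeth. Each contains a rare observation with probability bounded below. These events are negatively correlated, so Chebyshev's inequality applies.

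*Step 2: the fitted probability of type $10$.* Put $\hat r(c)=\hat F_n\{x_1<c\le x_2\}$. Let $F'$ be the image of $\hat F_n$ under the map that raises $x_1$ to $\min(x_2,b)$ whenever it is smaller. At times $c\le b$ this turns type $10$ into type $00$, and it changes no other type. So (3.1) gives
$$\sum_{i:\ \Lambda_i=00,\ C_i\le b}\frac{\hat r(C_i)}{\hat F_n(A_i)}\le\#\{i:\Lambda_i=10,\ C_i\le b\}\lesssim qV .$$
The denominators are at most one. Apply property 3 to $H=(x_1,x_2]\cap T$ and integrate with respect to $\hat F_n$. This yields
$$\int_T\hat r(c)\,dc\lesssim V\ell^2.\tag{A.10}$$

*Step 3: the perturbation.* Let $\Delta_B$ be the law of $(\xi,\xi)$ with $\xi\sim U_B$. Put $U_-=U_{[0,1/4]}$, $U_+=U_{[3/4,1]}$ and
$$\tilde F=F+\frac{|W|}4\big(\Delta_W+U_+\otimes U_--U_W\otimes U_--U_+\otimes U_W\big).$$
The subtracted terms have density one on disjoint subsets of $\Omega$, so $\tilde F$ is a distribution. The added signed measure lives on $\{x_2\le x_1\}$ and has zero margins. Hence $\phi_{\tilde F}=\phi_F$.

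For $c$ in a tooth of the period $\Pi$, put
$$\sigma_{(c,10)}=w\{\langle(c-\ell^2,c)\rangle-\Delta_{W\cap\Pi}\},\qquad w=1/(4q).$$
Use the same formula on the null set of other rare outcomes. Then (3.2) holds. By property 1, $\sigma$ removes mass at most $\ell/4$ from the diagonal over each period, where $\tilde F$ has mass $\ell/2$. So $\sigma\ge-\tilde F/2$.

For type $10$ we have $\int|s|\,dc\le|I|w\ell^2\le V\ell^2$. For type $01$, $s=0$. For types $00$ and $11$, only the period containing $c$ contributes, so $|s|\le\ell I_T(c)$. Thus $nD\lesssim qV\lesssim\sqrt n$. Propositions 3.1(i) and 3.2 give
$$\sum_{i\in I'}\hat F_n(A_i)\gtrsim qV^2/\sqrt n\asymp\varepsilon V^3.\tag{A.11}$$

*Step 4: conclusion.* Let $J^*$ be the closed $1/q$-neighbourhood of the teeth of $T$. By property 4, for every $x$,
$$\#\{i\in I':x_1<C_i\le x_2\}\le I_{J^*}(x_1)+2q\,|(x_1,x_2]\cap T| .$$
Integrating and using (A.10), the left side of (A.11) is at most $\hat F_{n1}(J^*)+O(\varepsilon^2V^3)$. Fix $\varepsilon$ small. Then $\hat F_{n1}(J^*)\gtrsim V^3$.

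Since $1/q=o(\ell)$, there is a Lipschitz $\kappa:\mathbb R\to[0,1]$ that equals one on $J^*$, vanishes off $T\setminus W$, and has $|\kappa'|\le2/\ell$. We have $\int\kappa\,dF_1\le\theta+O(\ell)$. In (b), take $\theta$ to be a small positive constant. In both cases,
$$-\int\kappa'(\hat F_{n1}-F_1)\,dc=\int\kappa\,d(\hat F_{n1}-F_1)\gtrsim V^3.\tag{A.12}$$
As $\|\kappa'\|_2\lesssim\sqrt V/\ell$, the marginal error is $\gtrsim V^{5/2}\ell\asymp V^3n^{-1/4}$.

Finally, return to general $d$. For almost every $c$, the difference $\hat F_{n1}(c_1)-\hat F_n(\tilde c)$ is nonnegative and at most $\hat r(c_1)$ plus the fitted probability that one of the last $d-2$ indicators is zero. Those outcomes are impossible under $F$, so the latter probability has integral at most $2h^2(\hat\phi,\phi_F)\preceq n^{-1/2}$. Similarly $0\le F_1(c_1)-F(\tilde c)\le\ell^2$ for $c_1\in T$. Replacing the margins in (A.12) by $\hat F_n(\tilde c)$ and $F(\tilde c)$ therefore changes the integral by $o(V^3)$. The same lower bound follows for $\|\hat F_n-F\|$. ∎

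### The proof of Theorem 4.3

Part (a) follows from Proposition 3.1 and (2.1).

For (c), retain only $C_i$ and $I\{\Lambda_i=\mathbf 1\}$, and with probability $1/2$ replace the indicator by a fair coin. For almost every $c$, the success probability becomes $1/4+F(\tilde c)/2\in[1/4,3/4]$. In this model Hellinger and $L_2$ distances are equivalent. By (A.1)–(A.3), its maximum likelihood estimator has the stated rate.

Part (b) follows from Theorem 4.2 if $\alpha\ge2$, and from Theorem 4.1 if $\alpha=1$ and $4\mid d$. It remains to treat $\alpha=1$ with $k=\lceil d/4\rceil>d/4$.

*Step 1: the distributions.* Identify the unit cube with $[-3d,3d]^d$, and let $Q=(1-d,1]^d$. Choose an integer $K\asymp\log^3n$, and then $\eta$ such that $n\eta^{2d-1}\asymp K$ and $\rho=K\eta$ is the reciprocal of an integer. Choose a multiple $L$ of $\eta$ with
$$\eta L^{2k-1}\asymp\eta^{d/2}.$$
Since $2<d<4k$, we have $L\to0$, and $L/\rho$ exceeds a positive power of $n$. Put $w=\eta^{d-1}/K$ and $\delta=w/K$, so that $nw\eta^d\asymp1$.

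A *site* is a point $y\in\eta\mathbb Z^d$ such that $u(y)=0$, $y_2,\dots,y_d\in[0,1/(2d)]$, and the fractional part of $y_d/\rho$ lies in $[1/4,1/2]$. There are $\asymp\eta^{1-d}$ sites. Let $\underline y$ be $y$ with its last coordinate rounded down to a multiple of $\rho$. Put
$$\sigma_y=w\sum_{l=0}^{2k-1}(-1)^l\binom{2k-1}{l}\big\{\langle y-lLe_1\rangle-\langle\underline y-lLe_1\rangle\big\}.$$
All its atoms lie in $Q$, and all except $y$ lie in $\{u\le-\rho/4\}$.

The *anchors* are the $d$ points $\mathbf 1-de_r$ and the points of $\{-2d,2d\}^d$ other than $2d\mathbf 1$. Let $F$ be the normalization of
$$K\sum_y\sigma_y^-+\sum_{x\text{ an anchor}}\langle x\rangle+\delta\langle\mathbf 1\rangle,$$
where $\sigma_y^-$ is the negative part. The normalizing constant is $\asymp1$. Let $\mathcal L=\{c\in Q:-d\eta\le u(c)\le0\}$, and let $G$ be uniform on $\mathcal L\cup([-3d,3d]^d\setminus Q)$. On the unit cube its density is at most $2$.

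On $\mathcal R^+=\mathcal L\times\{\mathbf 0\}$, the only atom of $F$ in the cell is $\mathbf 1$. For every other possible outcome, a cell that meets $Q$ contains an anchor. Indeed, if $\lambda\ne\mathbf 0$ it contains one of the corner anchors. If $\lambda=\mathbf 0$, then $c\le\mathbf 1$ and $c\notin Q$, so $c\le\mathbf 1-de_r$ for some $r$. Thus Proposition 3.1(iii) applies, with $m^+\asymp n\delta\eta\asymp\eta^{1-d}/K$.

*Step 2: the perturbation.* Call $(c,\mathbf 0)$ rare if $c\in y-[0,\eta)^d$ for a site $y$, and attach $\sigma_y$ to it. Then (3.2) holds, $m\asymp m^+$ and $mw\asymp K^{-2}$. All sites have the same expected number of rare observations, of order $1/K$. W.h.p. none has more than $\log n$, and then $\sigma\ge-F/2$.

On $\mathcal R^+$ only the atoms at the sites count, so $E\int_{\mathcal R^+}|s|\,d\mu\lesssim mw\eta^d$. Elsewhere $\phi_F\gtrsim1$ whenever $s\ne0$. Moreover, $\sigma_y(A(c,\lambda))=0$ unless $\underline y_d<c_d\le y_d$. The last term of (A.6) therefore has integral $O(mw^2\rho)=O(mw\eta^d)$.

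For the mean, fix a cell and one of the at most $K$ contributing values of $y_d$. Count the sites with this last coordinate for which the first $d-1$ coordinates of $y-te_1$ satisfy the constraints of the cell. As a function of $t\in\eta\mathbb Z$, the count is a discrete convolution of a half-line indicator with $d-2$ interval indicators, each of $\ell_1$ norm $O(1/\eta)$. A difference with step $L$ of an interval indicator has $\ell_1$ norm at most $2L/\eta$. Since $2k-1\le d-2$, the $(2k-1)$th difference of the count is $O(\eta^{2-d}L^{2k-1})$. Hence
$$|Es(z)|\lesssim K\cdot K^{-1}w\,\eta^{2-d}L^{2k-1}\asymp\eta^{d/2}/K .$$
Altogether $ED\lesssim mw\eta^d\asymp m/n$. Proposition 3.2 applies with $N\asymp m\log n$, and w.h.p.
$$\sum_{i\in I}\hat F_n(A_i)\gtrsim wm/\log n.\tag{A.13}$$

*Step 3: the location of the mass.* Use Lemma A.2 with $R=\rho/8$. The sets in that lemma are slabs of thickness $\asymp\eta$ and width $\asymp R$, so we may take $v\asymp\eta R^{d-1}\asymp K^{d-1}\eta^d$. A cube of side $2R$ meets the small cubes of $O(K^{d-1})$ sites. So w.h.p. $M\lesssim K^{d-2}+\log n\lesssim K^{d-2}$.

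By Proposition 3.1(iii), the last term in the lemma is
$$\lesssim\frac{m\log n}{Kn\eta^d}\asymp\frac{wm}{\log^2n},$$
which is negligible beside (A.13). Consequently $\hat F_n(\mathcal U)\succeq1$. On $\mathcal U\subset Q$ we have $u\ge-d\eta$, and the fractional part of $x_d/\rho$ lies in $[1/8,3/4]$.

*Step 4: conclusion.* Fix a smooth $1$-periodic $\xi:\mathbb R\to[0,1]$ with $\xi(0)=0$ and $\xi=1$ on $[1/8,3/4]$. Fix a smooth $\chi\ge0$ that equals one on $Q$ and is supported in $(-2d,2d)^d$. Put
$$\kappa(x)=\chi(x)\prod_{i=0}^{k-1}\{u(x)+2iL+L\xi(x_d/\rho)\}^2 .$$
Then $\kappa\ge0$, and $\kappa\gtrsim L^{2k}$ on $\mathcal U$. It vanishes at the anchors and at the atoms $y-(2i+1)Le_1$. At the atoms $\underline y-2iLe_1$ it is $O(\rho^2L^{2k-2})$. Thus $\int\kappa\,dF\lesssim\rho^2L^{2k-2}+\delta$. This is smaller than $L^{2k}$ by a power of $n$, because $L^{2k}\gtrsim\eta^{d/2}$ and $d\ge3$. So w.h.p.
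$$\int\kappa\,d(\hat F_n-F)\succeq L^{2k}.$$

On $Q$, $\kappa$ is a monic polynomial in $u$ of degree $2k\le d-1$, whose coefficients depend only on $x_d$. Hence $\partial_1\cdots\partial_{d-1}\kappa$ is constant there, and $\partial\kappa=0$. Outside $Q$ the density of $G$ is bounded below, and $|\partial\kappa|\lesssim L/\rho$ because $x_d$ is differentiated only once. By (4.1),
$$\|\hat F_n-F\|\succeq\rho L^{2k-1}\gtrsim\eta^{d/2}\gtrsim n^{-d/(4d-2)}.$$

Finally, convolve $F$ with the uniform distribution on $[0,n^{-2}]^d$ to make it absolutely continuous. This changes the law of the whole sample by $O(1/n)$ in total variation, and changes $F$ by $O(1/n)$ in $\|\cdot\|$. The lower bound is unaffected. ∎
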